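# Causal inference and causal explanation from a basis of independence facts

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Verma and Pearl and of Meek decide whether a list of independence facts has a complete causal explanation, provided that the list is written out in full. Verma and Pearl asked in 1992 whether this can still be done efficiently when one is given only a basis from which the facts follow. This paper answers the question. If "follow" is read in the sense of probability theory, the problem is undecidable, both for finite distributions and for strictly positive ones. It is EXPTIME-complete for the graphoid axioms and $\forall\mathbb R$-complete for Gaussian distributions. These results persist when background knowledge specifies the entire graph. For weakly dependent variables there is an exact combinatorial criterion. Under every reading, if an explanation exists then the orientations shared by all explanations can be found in polynomial time.

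## 1 INTRODUCTION

A directed acyclic graph (DAG) explains a set of independence facts completely when it entails those facts and no others. Verma and Pearl (1992) showed how to decide whether such a graph exists. Meek (1995a) added background knowledge, and showed how to find the causal relationships on which all the explanations agree.

Both papers take as input the list of all the independence facts. This list is usually exponentially long, and a modeler knows only some facts from which the others are meant to follow. Verma and Pearl (1992, Section 5) therefore proposed giving the algorithm a *basis*, to be closed under the graphoid axioms, their correlational version, or probability theory. They expected that arbitrary questions about the closure might be hard. They suggested that the causal question could nevertheless be easy, because it needs only queries of a special form. For the graphoid axioms they showed how to answer three of the four kinds of query, and left the fourth open.

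Probabilistic implication between independence statements is now known to be undecidable (Li 2022; Kühne and Yashfe 2022). Hardness of implication does not by itself settle the causal question. For weakly dependent variables, as shown below, implication is undecidable while the existence of an explanation is in coNP. In this paper I determine the complexity of the causal question itself.

### 1.1 DEFINITIONS

Let $V$ be a finite set of variables. Juxtaposition denotes union. A *statement* has the form $A\perp B\mid C$, where $A,B,C\subseteq V$ are disjoint and the *sides* $A,B$ are nonempty. It *covers* a set $S$ if $S\subseteq ABC$ and $S$ meets both sides. It *splits* two variables if they are on opposite sides.

$I(G)$ is the set of statements entailed by the DAG $G$, and $G$ is a *complete causal explanation* of $\mathcal M$ if $I(G)=\mathcal M$. The *pattern* of $G$ records its adjacencies and unshielded colliders. *Background knowledge* $\mathcal K$ consists of required and forbidden edges.

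The *graphoid axioms*, in the usage of Verma and Pearl (1992), are symmetry, decomposition, weak union and contraction. Decomposition and weak union pass from $A\perp BB'\mid C$ to $A\perp B\mid C$ and $A\perp B\mid CB'$. Contraction and two optional rules all conclude $A\perp BB'\mid C$:

- *contraction*, from $A\perp B\mid C$ and $A\perp B'\mid CB$;
- *intersection*, from $A\perp B\mid CB'$ and $A\perp B'\mid CB$;
- *composition*, from $A\perp B\mid C$ and $A\perp B'\mid C$.

For a list $L$ of statements, $Cl(L)$ denotes either its closure under the graphoid axioms, with or without the optional rules, or the set of statements true in every distribution of a given class that satisfies $L$. The classes are:

- *finite*: each variable has finitely many values, with no bound on their number;
- *positive*: finite, and every combination of values has positive probability;
- *$\delta$-weak*: positive, and $|P(x)/\prod_vP(x_v)-1|\le\delta$ for all $x$;
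- *Gaussian*: normal with nonsingular covariance.

I use three standard facts.

- **F1** $I(G)=I(H)$ exactly when $G$ and $H$ have the same pattern. Two vertices are nonadjacent exactly when $I(G)$ splits them. If $a-c-b$ is unshielded and $G$ entails $a\perp b\mid C$, then $c$ is a collider exactly when $c\notin C$ (Verma and Pearl 1990, 1992).
- **F2** $I(G)$ is closed under all six rules. It is generated under the graphoid axioms by the statements that each vertex is independent of its other predecessors, in a topological order, given its parents (Pearl 1988).
- **F3** Almost every binary or Gaussian parameterization of $G$ satisfies exactly $I(G)$ (Meek 1995b; Spirtes et al. 1993).

Consequently $L\subseteq I(G)$ implies $Cl(L)\subseteq I(G)$ for each of these closures.

### 1.2 PROBLEMS

The input is a list $L$ and, where relevant, background knowledge $\mathcal K$.

(A) Does $Cl(L)$ have a complete causal explanation?

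(B) Does it have one that agrees with $\mathcal K$?

(C) If so, which edge orientations do all such explanations share?

### 1.3 OVERVIEW OF SOLUTIONS

Section 2 solves problem (C) in polynomial time and shows that (A) and (B) have the same complexity. Section 3 determines that complexity.

| Closure | Problems (A) and (B) | Theorem |
|---|---|---|
| Weak distributions | coNP-complete, with an explicit criterion | 2 |
| Positive distributions | undecidable ($\Pi^0_1$-complete) | 3 |
| Finite distributions | undecidable | 4 |
| Gaussian distributions | $\forall\mathbb R$-complete | 5 |
| Graphoid axioms, with or without intersection and composition | EXPTIME-complete | 6 |

Here $\forall\mathbb R$ is the class of problems reducible in polynomial time to the universal theory of the reals. The main results are Theorems 3 and 6.

## 2 CAUSAL RELATIONSHIPS DETERMINED BY A BASIS

### 2.1 Problem (C)

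Say that $G$ *fits* $L$ if $L\subseteq I(G)$ and every nonadjacent pair of $G$ is split by a statement of $L$. The following procedure never computes the closure.

- S1 Join two variables unless some statement of $L$ splits them.
- S2 For each unshielded triple $a-c-b$, take a statement $A\perp B\mid C$ of $L$ that splits $a,b$. Make $c$ a collider if $c\notin C$.
- S3 Find a DAG with this pattern (Dor and Tarsi 1992), and check by d-separation that it entails $L$. If either step is impossible, FAIL.
- S4 Replace each forbidden edge between adjacent vertices by the requirement of its reverse. Run phase II of Meek (1995a) on the pattern.

### 2.2 Correctness

**Theorem 1** *For each closure above, every complete causal explanation of $Cl(L)$ fits $L$, and all DAGs that fit $L$ are Markov equivalent. The procedure solves problem (C) in polynomial time.*

**Proof** — Suppose that $L$ does not split $a,b$. The statements that do not split $a,b$ are exactly those entailed by the DAG whose only edge is $a\to b$. So $Cl(L)$ does not split $a,b$ either, and by F1 an explanation fits $L$. Again by F1, S1 and S2 produce the pattern of any fitting DAG. If an explanation exists, the explanations are therefore exactly the DAGs with this pattern, and Theorem 4 of Meek (1995a) applies. □

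For the graphoid axioms, the first part of this argument is Lemma 5.1 of Verma and Pearl (1992).

It follows that *if $G$ fits $L$, then $Cl(L)$ has an explanation exactly when $I(G)\subseteq Cl(L)$*. Problem (B) is problem (A) together with the polynomial test in S4. Each reduction below constructs a fitting graph explicitly, so each lower bound holds even if $\mathcal K$ specifies that graph completely.

## 3 DECIDING WHETHER AN EXPLANATION EXISTS

Proofs for this section are in the appendix.

### 3.1 Weak dependence

Call $S$ a *family set* of $G$ if $S\setminus v\subseteq pa(v)$ for some $v\in S$.

**Theorem 2** *For each $n$ there is $\delta_n>0$ with the following property. Let $|V|=n$ and $0<\delta\le\delta_n$, and take the closure over $\delta$-weak distributions. Then $Cl(L)=I(G)$ if and only if $L\subseteq I(G)$ and every nonempty set that is not a family set of $G$ is covered by a statement of $L$. For these closures, problem (A) is coNP-complete.*

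The threshold does not depend on the numbers of values of the variables.

### 3.2 Probability theory

**Theorem 3** *For positive distributions, problem (A) is $\Pi^0_1$-complete. Thus no algorithm decides it, and no sound effective proof system certifies all of its positive instances.*

Theorem 2 shows what a proof has to overcome. Covering is decidable, so the hard instances must have counterexamples that are far from independence. A long computation, on the other hand, can be made to leave only a tiny dependence between two variables.

The proof bridges this gap with two devices. A *link* uses one dependence to cancel another exactly, after conditioning on common effects. If the first dependence vanishes, so must the second. An *amplifier* uses an arbitrarily small dependence to support one of fixed strength. With these devices, the absence of a single dependence forces the whole distribution to be Markov to a given graph.

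**Theorem 4** *For finite distributions, problem (A) is undecidable.*

Zero probabilities permit functional dependence, so this case follows by a short reduction from the theorem of Kühne and Yashfe.

### 3.3 Partial correlations

**Theorem 5** *For Gaussian distributions, problem (A) is $\forall\mathbb R$-complete.*

Links suffice here, since a Gaussian link can amplify by any factor.

### 3.4 The graphoid axioms

**Theorem 6** *For the graphoid axioms, with or without intersection and composition, problem (A) is EXPTIME-complete. It remains so for lists fitted by the graph with no edges.*

By the time hierarchy theorem, no polynomial algorithm answers the query that Verma and Pearl left open. This conclusion needs no complexity assumption.

## 4 RELATED TOPICS

### 4.1 Sources of the methods

Passing from one hard instance to the collapse of a whole structure is the plan of the Adian–Rabin theorem for groups (Rabin 1958), and of its analogue for finite quotients (Bridson and Wilton 2015). The finite nilpotent representation in Lemma 1 is a standard device for word problems in finite semigroups (see Gurevich 1966). The cyclic inference in Lemma 3(i) is of the kind used by Studený (1992).

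Family sets form the support of the characteristic imset (Studený et al. 2010). Theorem 2 linearizes models near independence, as does Evans (2020). Pearl and Meshkat (1999) give sufficient conditions for a list to be a basis of a Gaussian DAG model. The connection between matroids and independence in Theorem 4 goes back to Matúš (1994), and Lemma 4 adapts his description of graphoid closure by elementary statements (Matúš 1992).

### 4.2 Latent variables

The reductions for Theorems 2, 4 and 6 split every pair of variables. A DAG with latent variables that does this has an edgeless maximal ancestral graph, and so entails mutual independence of the observed variables (Richardson and Spirtes 2002). These three lower bounds therefore also hold for explanations with latent variables.

### 4.3 Other classes of distributions

If the numbers of values are fixed in advance, problem (A) is decidable by real quantifier elimination. I do not treat closure over arbitrary continuous distributions.

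## 5 APPENDIX — PROOFS

### 5.1 Weak dependence

**Proof of Theorem 2** — For $|S|\ge2$, consider $\pm1$ variables with density $1+\delta\prod_{v\in S}x_v$ relative to the uniform distribution. This distribution violates exactly the statements that cover $S$. If $S$ is not a family set, it is covered by the statement in F2 for its last vertex. Hence $Cl(L)=I(G)$ requires $L$ to cover $S$.

For the converse, let a $\delta$-weak $P$ satisfy $L$. Then $P'=\prod_vP(x_v\mid x_{pa(v)})$ also satisfies $L$. Let $f,f'$ be their densities relative to $\prod_vP(x_v)$, and put $g=f-f'$. Superscripts denote marginal densities, $\|\cdot\|$ is the maximum norm, and implied constants depend only on $n$. All marginals of $f$ and $f'$ are $1+O(\delta)$.

Let $E_v$ average over $x_v$, and put $g_S=\prod_{v\in S}(1-E_v)\prod_{v\notin S}E_v\,g$. This is the Hoeffding decomposition. We have $g=\sum_Sg_S$ and $g_\emptyset=0$. Taking a component multiplies the norm by at most $2^n$, and $(g^A)_S$ equals $g_S$ if $S\subseteq A$ and is zero otherwise.

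Since $P$ and $P'$ give $v$ the same law given its parents,
$$g^{v\,pa(v)}=g^{pa(v)}+O(\delta\|g\|).$$
For a statement of $L$, both densities satisfy $f^{ABC}=f^{AC}f^{BC}/f^C$, so the mean value theorem gives
$$g^{ABC}=g^{AC}+g^{BC}-g^C+O(\delta\|g\|).$$
Taking components gives $g_S=O(\delta\|g\|)$ for every family set and every covered set. Thus $\|g\|=O(\delta\|g\|)$, and $P=P'$ when $\delta$ is small.

Membership in coNP follows from Theorem 1, with an uncovered set as the witness. For hardness, take a CNF formula on at least three atoms, and add the clause $x\vee\bar x$ for each atom. Let $V$ be the set of literals. Let $L$ say that $x\perp\bar x\mid V\setminus\{x,\bar x\}$ for each atom, and that for each clause the literals outside it are mutually independent. The uncovered sets of size at least two are exactly the satisfying assignments. In particular the edgeless graph fits $L$, and it is an explanation exactly when the formula is unsatisfiable. □

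### 5.2 Positive distributions

Consider a deterministic Turing machine started on a blank one-way tape. Assume that it moves its head at every step, never leaves the tape, and visits infinitely many cells if it does not halt. Non-halting is $\Pi^0_1$-complete for such machines.

**Lemma 1** *From the machine one can compute a list $L_0$ over a set $V_0\ni s,t$ such that:*

*(i) if the machine does not halt, every positive distribution satisfying $L_0$ has $s\perp t$;*

*(ii) if it halts, $L_0$ has models in which $s$ and $t$ are dependent, each variable takes values in $\{\pm1\}^d$, and the density relative to the uniform distribution is $1+\sum_\chi c_\chi\chi$. Each $\chi$ is a product of distinct coordinates drawn from at least two variables, and $\sum|c_\chi|$ can be made arbitrarily small.*

**Proof** — Write a configuration as a word $s\,c_1\cdots c_k\,t$. The letter $c_j$ records a tape symbol, the state if the head is there, and $j$ modulo 4. Each step is a rule $aXb\to aYb$, where $X$ and $Y$ are the old and new contents of the cells involved and $a,b$ are their neighbors. At the right end a step may add a cell. Include a rule that takes $st$ to the initial configuration. Within each rule the letters of $a,X,Y,b$ are all distinct.

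The rules are deterministic and never shorten a word. Applied in either direction, they preserve the set consisting of $st$ and the configurations. If the machine halts, every word equivalent to $st$ runs forward to the halting configuration and so has bounded length. Otherwise the lengths are unbounded.

Give each rule a new *marker* letter $m$. For each of its words $z_1\cdots z_k\in\{X,Y\}$, put $z_0=a$ and introduce the *triples*
$$(z_{j-1},z_j,m)\quad(1\le j\le k),\qquad (z_k,m,b).$$
A triple $(u,w,v)$ allows the move $uwv\leftrightarrow uv$, and contributes arcs $u\to w$, $w\to v$, $u\to v$ to a digraph. This digraph has no loops or 2-cycles, so any three letters support at most one triple. Let $\mathcal W$ be the set of walks reachable from $st$ by moves.

Moves simulate a rule: insert $m$, erase $X$, write $Y$, and erase $m$. Conversely, decode a walk by replacing each marker with the part of $X$ or $Y$ that follows its left neighbor, using $X$ when that neighbor is $a$. A move changes the decoded word by at most one rule application. Markers are never adjacent, so a walk is at most twice as long as its decoding. Hence $\mathcal W$ is finite exactly when the machine halts.

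Let $V_0$ be the set of letters, and let $L_0$ contain $u\perp v\mid w$ for each triple.

*(i)* Let $T_{uv}$ be the matrix of probabilities of $v$ given $u$. Each triple gives $T_{uv}=T_{uw}T_{wv}$. So $T_{st}$ equals arbitrarily long products drawn from a finite set of positive stochastic matrices. Each factor shrinks the oscillation of a vector by a fixed ratio less than one. The rows of $T_{st}$ are therefore equal.

*(ii)* Index the coordinates by the classes $[\pi]$, under moves, of nonempty prefixes of members of $\mathcal W$. A walk equivalent to such a prefix is again such a prefix, so the classes are finite and finitely many. Let $\lambda[\pi]$ be the greatest length in $[\pi]$.

For an arc $u\to v$, let the matrix $M_{uv}$ have the entry $\varepsilon^{\lambda[\pi v]-\lambda[\pi]}$ in position $([\pi],[\pi v])$ whenever $\pi$ ends in $u$ and $\pi v$ is a prefix. Its other entries are zero. All exponents are positive, and $M_{st}\ne0$. For each triple $M_{uw}M_{wv}=M_{uv}$, because $\pi wv$ and $\pi v$ are equivalent.

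Put $f_{uv}=x_u^{T}M_{uv}x_v$, and for each triple put $h_{uwv}=f_{uw}f_{wv}-f_{uv}$. Each of these functions has mean zero in each of its arguments. For small $\varepsilon$, the function $1+\sum f_{uv}+\sum h_{uwv}$ is a density of the required form. Its marginal on a triple is $(1+f_{uw})(1+f_{wv})$, and its marginal on $s,t$ is $1+f_{st}$. □

Since these models are arbitrarily weak, the lemma also justifies the remark in Section 1 that implication is undecidable for weak distributions.

**Links.** Let $S,T,X,Y,W$ be disjoint sets of variables. A *link from $(S,T)$ to $X\perp Y\mid W$* adds a sink $C$ with parents $SXW$ and a sink $D$ with parents $TYW$. It adds to the list the statement
$$X\perp Y\mid WCD,\tag{1}$$
and says of each sink that it is independent of all other variables given its parents.

Suppose that the statements about the sinks hold, that $ST\perp XYW$, and that $S\perp T$. Then
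$$P(x,y,w,c,d)=P(x,y,w)\,P(c\mid x,w)\,P(d\mid y,w).\tag{2}$$
So $X\perp Y\mid W$ implies (1), and for positive distributions (1) implies $X\perp Y\mid W$.

A pair $(S,T)$ has *strength at least $\rho$* if $E[f(S)g(T)]\ge\rho$ for some mean-zero $f,g$ with values in $[-1,1]$. Every dependent pair has positive strength. The dependence of $X,Y$ given $W$ has *size $(q,\eta)$* if for each $w$ one can write
$$\log P(x,y\mid w)=a(x)+b(y)+\sum_{j=1}^q\theta_j\alpha_j(x)\beta_j(y)$$
with $|\theta_j|\le\eta$ and with $\alpha_j,\beta_j$ taking values $\pm1$. Size $(1,1)$ implies size $(q,1/q)$.

**Lemma 2 (Cancellation)** *For each $\rho>0$ there is $\eta(\rho)>0$ with the following property. Let the dependence of $X,Y$ given $W$ have size $(q,\eta(\rho))$. Let $(S,T)$ consist of $2q$ pairs of strength at least $\rho$, where these pairs and $XYW$ are mutually independent. Then there are strictly positive conditional laws for $C$ and $D$ that make (1) true.*

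**Proof** — For $c,d,\xi,\zeta\in\{\pm1\}$ and a real $2\times2$ array $e$, put
$$k(c\mid\xi)=\frac{2+c\xi}{4},\qquad K_e(c,d\mid\xi,\zeta)=k(c\mid\xi)\,k(d\mid\zeta)+cd\,e(\xi,\zeta).$$
The coefficient of $\xi\zeta$ in $\log K_e$ is
$$\Phi_{cd}(e)=\tfrac14\sum_{\xi,\zeta}\xi\zeta\log K_e(c,d\mid\xi,\zeta).$$
We have $\Phi(0)=0$, and the derivative of $\Phi$ at $0$ is $\frac14J\otimes J$, where
$$J=\Big(\frac{c\xi}{k(c\mid\xi)}\Big)_{c,\xi}=\begin{pmatrix}4/3&-4\\-4&4/3\end{pmatrix}$$
is invertible. By the inverse function theorem there is $\eta(\rho)>0$ such that, whenever $|\theta|\le\eta(\rho)$, some $e$ with $\|e\|<\rho/40$ has $\Phi_{cd}(e)=-\theta$ for all $c,d$.

Two pairs suffice to realize $K_e$. Index them by $\xi=\pm1$, with witnesses $f_\xi,g_\xi$ and $\rho_\xi=E[f_\xi g_\xi]\ge\rho$. Use the laws
$$k(c\mid\xi)+\frac c5f_\xi(S_\xi),\qquad k(d\mid\zeta)+5d\sum_{\xi'}\frac{e(\xi',\zeta)}{\rho_{\xi'}}\,g_{\xi'}(T_{\xi'}).$$
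They are strictly positive, and their product averages to $K_e$.

For each $w$ and $j$, apply this to the $j$th two pairs with $\theta=\theta_j$, $\xi=\alpha_j(x)$ and $\zeta=\beta_j(y)$. Let $C$ and $D$ be the resulting vectors of $q$ signs. All terms of $\log P(x,y,c,d\mid w)$ that involve both $x$ and $y$ cancel. □

In the next lemma $B=B_1B_2B_3$, and indices are taken modulo 3.

**Lemma 3 (Amplification)** *(i) A positive distribution with $R\perp B_i\mid B_{i+1}$ for all $i$ has $R\perp B_1$.*

*(ii) For every $\eta>0$ there is a positive distribution of $R,N,B$ such that:*

- *$N\perp B$;*
- *the dependence of $R,B$ given $N$ has size $(1,1)$;*
- *for each $i$, the dependence of $R,B_i$ given $B_{i+1}$ has size $(3,\eta)$;*
- *$(R,B_1)$ has strength at least $1/20$.*

**Proof** — *(i)* The vector $P(r\mid B_1=\cdot)$ is fixed by the positive stochastic matrix $T_{B_1B_2}T_{B_2B_3}T_{B_3B_1}$. It is therefore constant.

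*(ii)* Let each $B_i$ range over the grid from $-1/4$ to $1/4$ with a small mesh $h$. For each $i$ and each $x,y$ with $|x-y|=kh\ge2h$, define a *special* triple: $b_i=x$, $b_{i+1}=y$, and $b_{i+2}$ is the grid point next to $x$ in the direction of $y$. These triples are distinct, since the diameter of each is attained only at positions $i,i+1$.

Let the law of $B$ be proportional to the following weights:

- $1$ for the two constant triples at $\pm1/4$;
- $\varepsilon$ for the other triples of diameter at most $h$;
- $\varepsilon^k$ for a special triple of diameter $kh$;
- $\varepsilon^{1/h}$ for every remaining triple.

Condition on $B_i=x$, $B_{i+1}=y$ and let $\varepsilon\to0$. If $|x-y|\ge2h$, the law concentrates on the corresponding special triple, because any other special triple with these two coordinates has larger diameter. If $|x-y|\le h$, it concentrates on triples of diameter at most $h$.

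Put $\psi(b)=b_1$ on triples that are not special. On special triples define $\psi$ by the linear equations
$$E[\psi(B)\mid B_i=x,\ B_{i+1}=y]=y\qquad(|x-y|\ge2h).$$
The matrix of this square system tends to the identity. So for small $\varepsilon$ there is a solution, and its value at the special triple for $i,x,y$ tends to $y$. For small $\varepsilon$ we have $|\psi|<1/2$, and the conditional mean is within $2h$ of $y$ when $|x-y|\le h$.

Let $U$ be uniform on $(-1/2,1/2)$ and independent of $B$. Let $R=\pm1$ have conditional mean $1/2$ if $U<\psi(B)$, and $-1/2$ otherwise. Then $E[R\mid B]=\psi(B)$. The values of $\psi$ cut the range of $U$ into intervals; let $N$ be the interval containing $U$. The joint law of $R,N,B$ is positive, and $N\perp B$.

The identity $\log(1+r\mu)=\frac12\log(1-\mu^2)+r\operatorname{artanh}\mu$ gives both claims about size. Given $N$, the coefficient is $\operatorname{artanh}(1/2)<1$. Given $B_{i+1}=y$, the mean of $R$ equals $y$ except at three or fewer values of $B_i$, where it differs by at most $2h$. Each exception contributes one term with coefficient $O(h)$, so a small $h$ suffices.

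Finally, $\operatorname{Cov}(R,B_1)\to1/16$. The functions $(R-ER)/2$ and $2(B_1-EB_1)$ witness the strength. □

**Proof of Theorem 3** — Fix an integer $q\ge1/\eta(1/20)$. It does not depend on the machine. Take six *machine blocks*, each a copy of $V_0$ with an extra variable $N$. Take $2q+1$ *amplifier blocks*, each a copy of $R,N,B$.

Let $L$ say that the blocks are mutually independent. In each machine block include $L_0$, and $v\perp N$ for every $v\in V_0$. In each amplifier include $N\perp B$. Then add the following links.

(a) For each amplifier and each $i$, a link from the six pairs $(s,t)$ to $R\perp B_i\mid B_{i+1}$.

(b) For each amplifier, a link from the pairs $(R,B_1)$ of the other $2q$ amplifiers to $R\perp B\mid N$.

(c) For each machine block and each $v\in V_0$, a link from the pairs $(R,B_1)$ of $2q$ amplifiers to $v\perp V_0\setminus v\mid N$.

Let $G$ have the edges into the sinks and, in each amplifier, the edge $N\to R$ and a complete DAG on $B$. By (2), $G$ entails $L$. Every nonadjacent pair is split by a statement listed above. Thus $G$ fits $L$.

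*Case 1* — The machine does not halt. Let a positive distribution satisfy $L$. Lemma 1 gives $s\perp t$ in every machine block. Links (a) and Lemma 3(i) give $R\perp B_1$ in every amplifier. Links (b) then give $R\perp B\mid N$, and so $RN\perp B$. Links (c) make each copy of $V_0$ mutually independent given its $N$. Since every $v$ is independent of $N$, all variables of that block are mutually independent. The distribution therefore factorizes according to $G$, and $Cl(L)=I(G)$.

*Case 2* — The machine halts. Take the model of Lemma 1(ii) with $\theta=\sum|c_\chi|\le1/2$. Let $N=\chi$ with probability $|c_\chi|/\theta$, and given $N=\chi$ use the density $1+\theta\operatorname{sgn}(c_\chi)\chi$. This preserves the law of $V_0$, and each $v$ is independent of $N$. The dependence of $v$ and $V_0\setminus v$ given $N$ has size $(1,1)$.

Let $(s,t)$ have strength at least $\rho>0$. Give each amplifier the law of Lemma 3(ii) for $\eta(\rho)$, and make all blocks independent. Lemma 2 supplies laws for the sinks of (a), using size $(3,\eta(\rho))$. It supplies laws for those of (b) and (c), using size $(q,1/q)$. Generate all sinks independently given their parents. The resulting positive distribution satisfies $L$ and violates $s\perp t\in I(G)$. By Theorem 1 there is no explanation.

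For membership in $\Pi^0_1$, compute a fitting graph and search through all choices of numbers of values. For each choice, real quantifier elimination decides whether some positive model of $L$ violates $I(G)$. □

### 5.3 Finite distributions

A matroid with rank function $r$ is *entropic* if there are discrete variables $Y_e$ and $\lambda>0$ with $r(A)=\lambda H(Y_A)$ for all $A$. This property is undecidable (Kühne and Yashfe 2022, Theorem 1.2).

**Proof of Theorem 4** — Discard the connected components of rank at most one, which can be represented for every $\lambda$. We may assume that some component remains. Choose a base element in each component, and consider these conditions on variables $Y_e$:

(a) within a component, the variables of each independent set are mutually independent;

(b) each variable of a circuit is a function of the others in that circuit;

(c) the base variables are functions of one another.

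These conditions have a finite solution, not all constant, exactly when the matroid is entropic. Indeed, (a) and (b) force equal entropies along each circuit, so by (c) all the variables have the same entropy. Within a component, entropy is then proportional to rank, and independent copies of the components represent the matroid.

Conversely, take a representation. Each element $e$ lies in a circuit of size at least three; let $f$ be another member. Computing the probability of a value of the circuit first without $e$ and then without $f$ gives $P(y_e)=P(y_f)$ almost surely. As $Y_e\perp Y_f$, both are uniform and hence finite. All the variables have equal entropy, so the components can be coupled to identify their base variables.

Now take three variables $e^1,e^2,e^3$ for each element. For $i\ne j$, let $L$ say that $e^i$ is independent of all other variables given $e^j$. Impose (a) on the first copies. Whenever (b) or (c) makes $e$ a function of a set $F$, include $e^1\perp e^2\mid F^1$. The edgeless graph fits $L$. If the matroid is entropic, setting $e^1=e^2=e^3=Y_e$ gives a dependent model of $L$, so there is no explanation.

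Suppose that the matroid is not entropic, and take a finite model of $L$. Let $Y_e$ be the conditional law of all other variables given $e^1e^2$. It is a function of $e^1$ alone and of $e^2$ alone, and given $Y_e$ the pair $e^1e^2$ is independent of the rest. Condition (a) passes to the $Y_e$. The statement $e^1\perp e^2\mid F^1$ makes $Y_e$ a function of $F^1$. By the independence just noted, each $f^1$ can be replaced in turn by $Y_f$, so (b) and (c) hold too.

Hence every $Y_e$ is constant, and $e^1e^2\perp e^3$. Contraction with the statements about copies makes each variable independent of all the others. The edgeless graph is therefore an explanation. □

### 5.4 Gaussian distributions

It is $\exists\mathbb R$-complete to decide whether a nonsingular Gaussian can satisfy a list $L_0$ while violating each of the given statements $a_j\perp b_j\mid K_j$, $1\le j\le m$ (Boege 2021).

**Proof of Theorem 5** — Take two *halves*. Each consists of a copy of the variables of $L_0$, which forms one block, and $m$ further blocks $\{s_j,t_j\}$. Let $L$ say that all blocks are mutually independent and that $L_0$ holds in both copies. Add the following sinks and statements, and say of each sink that it is independent of everything else given its parents.

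(a) In each half and for each $j$, add sinks $C,D$ with parents $s_ja_j$ and $b_jt_j$. Include $s_j\perp t_j\mid K_jCD$.

(b) For any two variables $x,y$ in one block, use the pairs of the other half to add sinks $C_0,\dots,C_m$ with parents $xs_1,\ t_1s_2,\ \dots,\ t_my$. Include $x\perp y\mid C_0\cdots C_m$.

The graph $G$ whose only edges enter the sinks fits $L$.

Suppose that the given instance has no solution. A Gaussian model of $L$ then has $a_j\perp b_j\mid K_j$ for some $j$ in each half. As in (2), statement (a) gives $s_j\perp t_j$. This breaks the chain in (b), so the density of its sinks given $x,y$ is a factor involving $x$ times a factor involving $y$. Hence $x\perp y$. All block variables are uncorrelated, and $G$ is an explanation.

Suppose instead that there is a solution. Use it in both halves, and correlate each pair $s_j,t_j$. Write $x,y$ for the two sides of a statement (a) or (b). Let each of its sinks be the sum of its parents and independent noise, except that $x$ has coefficient $\lambda$.

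Given $x,y$, and also $K_j$ in case (a), these sinks have a tridiagonal covariance matrix. It does not depend on $\lambda$, and its entries next to the diagonal are nonzero. The corner entry $\omega$ of its inverse is therefore nonzero. The sinks contribute $-\lambda\omega xy$ to the mixed term of the log density. Choose $\lambda$ to cancel the term already present. This gives a model of $L$ that is not Markov to $G$.

For the upper bound, the existence of a model of $L$ that violates one of the statements in F2 is an existential real formula of polynomial size. Use a Cholesky factor and regression coefficients as auxiliary unknowns. □

### 5.5 The graphoid axioms

The *cube* $[K,K']$ consists of the sets between $K$ and $K'$, called its *points*. Its *bottom* is $K$ and its *directions* are the members of $K'\setminus K$. The *range* of $A\perp B\mid C$ is $[C,ABC]$. For $v\in A$, its *$v$-cubes* are the disjoint cubes $[CA',CA'B]$ with $A'\subseteq A\setminus v$, and symmetrically for $v\in B$. A list is *inert* if, for each $v$, its distinct maximal $v$-cubes are disjoint.

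**Lemma 4** *If $a\perp b\mid K$ follows from an inert list by the six rules, then $K$ and $Kb$ lie in one $a$-cube of the list.*

**Proof** — Call $a\perp b\mid K$ *present* if this conclusion holds. Equivalently, some listed statement splits $a,b$ and has $K$ in its range. The notion is thus symmetric.

Let $\mathcal J$ contain $A\perp B\mid C$ when $a\perp b\mid K$ is present for all $a\in A$, $b\in B$ and $C\subseteq K\subseteq ABC\setminus ab$. Then $\mathcal J$ contains the list and is closed under symmetry, decomposition and weak union.

By inertness, a statement is in $\mathcal J$ exactly when each of its $a$-cubes, for $a\in A$, lies in a maximal $a$-cube of the list. In each rule with two premises, fix $a$ and $A'$. The cubes of the two premises meet, so they lie in one maximal cube. That cube contains the smallest cube containing both, which is the cube of the conclusion. □

Let $W$ be a set of bits, and identify an assignment with a set $D\subseteq W$. A *program* $F$ is a sequence of operations on sets $X$ of assignments. The operations are:

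- a *filter*, which keeps the assignments that satisfy a condition on at most three bits;
- $\exists w$, which gives $\{D: D\setminus w\in X\text{ or }Dw\in X\}$;
- $\forall w$, which gives $\{D: D\setminus w\in X\text{ and }Dw\in X\}$.

Given $D_0$, let $X^*$ be the least set with $D_0\in X^*$ and $F(X^*)\subseteq X^*$.

**Lemma 5** *Deciding whether $\emptyset\in X^*$ is EXPTIME-hard.*

**Proof** — EXPTIME equals alternating polynomial space (Chandra et al. 1981). Take an alternating machine with one accepting configuration and two successors for each configuration. Code its initial configuration by zeros. Let $step(x,e,z)$ say that $z$ is the $e$th successor of $x$ if $x$ is universal, and either successor if $x$ is existential. Express this by a 3-CNF formula with auxiliary bits $y$.

Store configurations in the register $z$, with all other bits zero. The program applies $\exists$ to $x,e,y$, filters by the clauses, applies $\exists$ to $y,z$, and applies $\forall e$. It then filters by $z=x$, applies $\exists$ to $x$, and filters $x,e,y$ to zero. If $D_0$ is the accepting configuration, $X^*$ consists of the configurations from which the machine accepts. □

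**Lemma 6** *From $F$ and $D_0$ one can compute in polynomial time a list $L_0$ over a set $U$, and a statement $g\perp h\mid M$, such that:*

*(i) if $\emptyset\in X^*$, the statement follows from $L_0$ by the graphoid axioms;*

*(ii) otherwise $L_0$ is contained in an inert list over $U$ in which no $h$-cube has the point $gM$ and, for $v\in M$, no $v$-cube has a subset of $M$ as a point.*

**Proof** — Follow each $\forall w$ by $\exists w$. Insert *idle* filters, which accept everything, so that no two quantifiers are consecutive, the first and last operations are idle, and there are $\ell\ge4$ operations. Number them from $0$, modulo $\ell$. Operation $i$ is carried out by *stage* $i$.

*The construction.* The set $U$ consists of $W$, disjoint pairs $P_0,\dots,P_{\ell-1}$ of *clock* variables, and *gates*. Put $M_i=P_iP_{i+1}$ and $M=M_0$. The gates are the vertices of the following digraph.

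Stage $i$ ends with a *test* gate followed by a *shift* gate, which points to the first gate of stage $i+1$. The test applies operation $i$ if that is a filter, and is idle otherwise. A stage for $\forall w$ begins with five more gates, with arcs
$$u\to b\to a,\qquad u\to c'\to c\to a.$$
Here $a$ is a *join* gate and points to the final test of the stage. The other four are tests: $b$ requires $w\notin D$, $c'$ requires $w\in D$, and $u,c$ are idle. Finally, the test gate $g$ of stage $0$ has a second out-neighbor $h$, a leaf belonging to stage $0$. The underlying graph has no cycle shorter than five.

For an arc $b\to a$ with $a$ in stage $i$, its *token at $D$* is the statement $b\perp a\mid M_iD$.

Consider a gate $a\ne h$ of stage $i$. Put $Z=\{w\}$ if $a$ is the shift for $\exists w$ or the join for $\forall w$, and $Z=\emptyset$ otherwise. A bit outside $Z$ is *frozen* at $a$ if $a$ tests it or if it is quantified in stage $i-1$, $i$ or $i+1$. At most five bits are frozen. Let $W'$ be the remaining bits outside $Z$.

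For each set $T$ of frozen bits, restricted at a test gate to those that pass the test, put the following *gate statements* in $L_0$.

- For a test with in-neighbor $b$ and set of out-neighbors $O$:
$$O\perp aW'\mid bM_iT.\tag{T}$$
- For a join with in-neighbors $b,c$ as above and out-neighbor $o$:
$$w\perp aW'\mid bM_iT,\qquad o\perp aW'\mid cM_iT.\tag{J1, J2}$$
- For a shift with in-neighbor $b$ and out-neighbor $o$, writing $P_{i+2}=\{m,n\}$:
$$Zm\perp aW'\mid bP_iP_{i+1}T,\tag{H1}$$
$$ZP_i\perp aW'\mid mP_{i+1}T,\tag{H2}$$
$$on\perp aW'\mid bmZP_{i+1}T.\tag{H3}$$

Also include the token at $D_0$ of the arc entering $g$.

*Proof of (i).* Decomposition and weak union let us delete $W'$ from a gate statement and put any subset of it in the conditioning set. By contraction, a test gate then passes an input token at an accepted $D$ to all its outputs.

Let $Y$ be an assignment disjoint from $Z$. At a join, $a\perp b\mid M_iY$ and (J1) give $a\perp w\mid M_iY$. With $a\perp c\mid M_iYw$ this gives $a\perp c\mid M_iY$, and (J2) gives the output token at $Y$.

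At a shift, put $K=P_{i+1}Y$ and start from $a\perp b\mid KP_iZ_0$ for some $Z_0\subseteq Z$. Using (H1), (H2) and (H3) in turn, we obtain
$$a\perp b\mid KP_iZm,\qquad a\perp bZ\mid Km,\qquad a\perp onZ\mid Km.$$
The last statement gives the output tokens at $Y$ and at $YZ$.

Thus one trip around the stages takes the tokens for $X$ to those for $F(X)$. All tokens of $g\to h$ at members of $X^*$ are derivable.

*Proof of (ii).* Let $X_0=X_\ell=X^*$. For $i<\ell-1$, let $X_{i+1}$ be the result of operation $i$ on $X_i$. Label both arcs at the shift of stage $i$ with $X_{i+1}$, and label $g\to h$ with $X_0$. In a stage for $\forall w$, put $X'=\{D\in X_i:w\in D\}$ and use these labels:

| arcs out of $u$ | $b\to a$ | $c'\to c$ | $c\to a$ | arc out of $a$ |
|---|---|---|---|---|
| $X_i$ | $\{D:D\setminus w\in X_i\}$ | $X'$ | $X'\cup X_{i+1}$ | $X_{i+1}$ |

A token is *true* if its assignment belongs to the label of its arc. At every test gate, a true input token that passes the test has true output tokens.

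Enlarge $L_0$ by the following *added statements* for each gate $a$ of stage $i$.

- Test: $a\perp N\mid M_iD$ for each $D$, where $N$, if nonempty, is the set of neighbors whose token at $D$ is true.
- Shift: $a\perp boZP_iP_{i+2}\mid P_{i+1}Y$ for each $Y\in X_{i+1}$ disjoint from $Z$.
- Join: for each $Y\in X_i$ with $w\notin Y$, add $a\perp bcow\mid M_iY$ if $Yw\in X_i$, and $a\perp bw\mid M_iY$ otherwise.

The cubes of the initial token lie in those of an added statement of $g$, so it can be ignored. I check inertness in four steps.

*Step 1* — Distinct gate statements have disjoint ranges. Each one except (H2) has one gate in its conditioning set, its *anchor*. Every other gate in it is at most two arcs forward from the anchor. If two ranges with different anchors met, there would be a directed cycle of length at most four. Two statements with the same anchor disagree on a frozen bit, or are (H1) and (H3), which disagree on $P_i$.

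The only gate in (H2) is its own shift gate. The statements anchored at that gate condition on $n$, which (H2) omits. Two statements (H2) disagree on a frozen bit or on their clocks. This proves the claim.

We also obtain the following.

(∗) *Among the statements of one gate $a$, the $v$-cubes for a variable $v$ on the side opposite to $a$ are nested or disjoint.*

Indeed, those of added statements have the form $[K,Ka]$. Those of gate statements are disjoint from each other and have $a$ as a direction.

*Step 2* — Let $v$ be a bit. The $v$-cubes that arise from $v\in W'$ are disjoint by Step 1. Suppose that $v\in Z$ at a gate of stage $i$. No other gate of stages $i-1,i,i+1$ has $v$ on a side. Statements of stage $j$ condition on $P_{j+1}$ and use no clocks outside $P_jP_{j+1}P_{j+2}$, so more distant stages have ranges disjoint from those of stage $i$. Now apply (∗).

*Step 3* — Let $v\in P_j$. It is on a side only at the shifts of stages $j-2$ and $j$. The first conditions on $P_{j-1}$ and the second omits it. Again apply (∗).

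*Step 4* — Let $a$ be a gate. First consider the $a$-cubes of its own statements. Cubes for different assignments outside $Z$ are disjoint. Fix one such assignment.

- At a test, the cube of (T) meets the added cube only if $b\in N$. In that case $O\subseteq N$, and it lies in the added cube.
- At a shift, the added cube, if there is one, contains the three cubes of the gate statements.
- At a join, the cube of (J1) lies in either possible added cube. That of (J2) lies in the larger and misses the smaller.

Every other $a$-cube comes from a statement of a neighbor $u$. Cubes from the same neighbor are handled by (∗). If the bottom of such a cube contains a gate, that gate is another neighbor of $u$. There are no cycles of length three or four, so the cube misses those of $a$ and of its other neighbors.

Otherwise the cube is $[K,Ku]$, with no gate in $K$. Suppose that the clock part of $K$ is not that of the arc between $a$ and $u$. Then $u$ is a shift and $a$ is a test, say in stage $i$. The cube misses all those with clock part $M_i$. It also misses those of a second neighboring shift, since $M_i$ is the only clock part common to the two shifts.

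In the remaining case the cube is that of a token, and this token is true by the choice of labels. The cube of a true token lies in an added cube of $a$, with two exceptions. One is the token of $c\to a$ at $Yw$ at a join with $Y\notin X_i$. There is then no added cube for $Y$, and the token misses the cubes of (J1) and (J2). The other is the leaf $h$, which has only one neighbor and no statements of its own. The enlarged list is therefore inert.

An $h$-cube with the point $gM$ would require the token of $g\to h$ at $\emptyset$ to be true. For $v\in M$, every $v$-cube of a gate statement has a gate, or a clock outside $M$, in its bottom. A $v$-cube of an added statement can contain a subset of $M$ only if it comes from the shift of stage $0$ or $\ell-1$ with $Y=\emptyset$. All these arcs have label $X^*$, which does not contain $\emptyset$. □

**Proof of Theorem 6** — There are at most $4^{|V|}$ statements, so the closure can be computed and compared with a fitting graph in exponential time.

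For hardness, start from Lemma 6 and enlarge $U$ by six unused variables $t_1,\dots,t_6$. Let $Q=\{d,p,q,x,y\}$ be five further variables, outside $U$. Form $L$ by adding to $L_0$:

1. $d\perp h\mid gM$;
2. $d\perp M$;
3. $d\perp pq\mid h$;
4. $x\perp p\mid d$ and $y\perp q\mid d$;
5. $x\perp U\mid p$ and $y\perp U\mid q$;
6. $x\perp y\mid U$;
7. $dpq\perp U\mid xy$;
8. $u\perp U\setminus u\mid pq$ for each $u\in U$;
9. $p\perp q\mid t_1$, $\ x\perp d\mid t_2$, $\ y\perp d\mid t_3$, $\ x\perp q\mid dpt_4$, $\ y\perp p\mid dqt_5$ and $x\perp y\mid dpqt_6$.

Every pair is split, so the edgeless graph fits $L$.

*Case 1* — $\emptyset\in X^*$. Start from $g\perp h\mid M$. Items 1 to 7 give, in order and by the graphoid axioms alone,
$$d\perp h\mid M;\quad d\perp h;\quad d\perp pq;\quad x\perp p,\ y\perp q;\quad x\perp U,\ y\perp U;\quad xy\perp U;\quad Q\perp U.$$
The last statement lets us drop $pq$ from item 8 and each $t_j$ from item 9. Item 8 then makes $U$ mutually independent. With item 4 we also have $p\perp q$, $d\perp pq$, $x\perp dpq$ and $y\perp dpqx$. By F2, $Cl(L)$ contains every statement, and the edgeless graph is an explanation.

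*Case 2* — $\emptyset\notin X^*$. Add items 1 to 9 to the inert list of Lemma 6(ii). I claim that it remains inert.

For $v\in U$, intersect the points of the $v$-cubes with $Q$. The old list gives $\emptyset$. Items 1 and 2 give $\emptyset$ or $d$, and their cubes miss the old ones by Lemma 6(ii). The two statements of item 5 give $p$ or $px$, and $q$ or $qy$. Item 7 gives supersets of $xy$. Item 8 gives $pq$, and all its $v$-cubes lie in a single one of them.

Now let $v\in Q$. For $v\in\{d,p,q\}$, the cubes of item 7 are the only ones with a point containing $xy$, and all their points do. Every point of the $x$-cube of item 5 meets $Q$ exactly in $p$, and no other $x$-cube has such a point. The same holds for $y$ with $q$. Any two remaining statements with $v$ on a side are distinguished by the intersections of their points with $U$. This proves the claim.

The only $h$-cube with the point $gM$ is now $[gM,gMd]$, which does not have the point $M$. By Lemma 4, $g\perp h\mid M$ does not follow from $L$ even by all six rules. By Theorem 1 there is no explanation. □
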